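\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Coherence Time Limits the Speed of\\ Analog Federated ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analog federated ADMM (A-FADMM) avoids channel inversion by using the fading gains as penalty weights. On ideal links, tuned ADMM reduces the error by a constant factor every $O(\sqrt\kappa)$ iterations when the losses are $m$-strongly convex and $L$-smooth, with $\kappa=L/m$. We study how much of this speed survives noise-free i.i.d.\ block fading with coherence time $T$, in terms of the worst-case mean-square rate. For every non-constant gain distribution with mild tail conditions, including Rayleigh fading, each penalty between $CmT$ and $L/(CT)$ makes A-FADMM diverge in mean square on some quadratic problem. Consequently, for $T\le c\sqrt\kappa$, even the best constant penalty needs $\Omega(\kappa/T)$ iterations. These statements require $T$ and the model size to exceed constants. All the constants depend only on the gain distribution, so adding workers does not remove the loss. For gains bounded above and away from zero, we prove the matching upper bound $O(\kappa/T+\sqrt\kappa)$. For Rayleigh fading with a fixed number $N\ge3$ of workers and a fixed model size $d\ge2$, the lower bound holds already from $T=3$, and for large $T$ it is tight up to a factor $\ln^2T$.
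\end{abstract}

\section{Introduction}
Over-the-air aggregation lets all workers in federated learning upload at the same time, but the parameter server (PS) receives their signals weighted by fading. Elgabli, Park, Ben Issaid, and Bennis \cite{Elgabli} proposed to absorb these weights into the consensus constraints of the alternating direction method of multipliers (ADMM). Their algorithm, \emph{analog federated ADMM (A-FADMM)}, is ADMM with penalty $\rho|h_{n,i}|^2$ for worker $n$ on subcarrier $i$, together with a reset rule for channel changes. Its stated advantages include convergence under time-varying channels, higher speed than gradient methods, and scalability; see also the survey \cite{Survey}.

The analysis in \cite{Elgabli} proves convergence for a static channel. For a varying channel it gives a one-step inequality \cite[Theorem~1]{Elgabli}. This inequality does not telescope, because a channel change alters its weights and overwrites the multipliers. The natural target for a stronger result is the performance of ADMM with the fixed penalty $\sqrt{mL}$, namely $O(\sqrt\kappa)$ iterations per constant-factor error reduction \cite{DengYin,GB}. Gradient descent needs order $\kappa$.

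The theory of varying penalties does not decide whether this target is attainable. Most results require summable penalty changes \cite{HYW,Xu,LT}, and divergence without a safeguard is reported numerically in \cite{LT}. The analysis in \cite{XR} allows sublinear total variation but assumes bounded iterates. Fading has linear total variation. Persistent changes can be handled if each fixed-penalty stretch is long enough for its contraction to pay for the next change, as is done for quadratic programs in \cite{PerConstraint}. In our setting this reasoning needs a coherence time of order at least $\sqrt\kappa$.

In this paper we treat shorter coherence times, and show that the correct order is $\kappa/T$. All results concern the unmodified algorithm with a constant $\rho$, exact local updates, and no receiver noise. Our contributions are the following.
\begin{itemize}
\item We show that the whole window $CmT\le\rho\le L/(CT)$ is mean-square unstable in the worst case, once $T$ and the model size exceed constants. This gives the lower bound $\Omega(\kappa/T)$ for $T\le c\sqrt\kappa$. It is uniform in the number of workers, because the instability survives even in the deterministic limit of infinitely many workers.
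\item For gains bounded above and away from zero, and $T$ above a constant, we prove linear convergence outside a constant-factor enlargement of this window. Thus both the window and the order $\kappa/T$ are sharp.
\item For Rayleigh fading with $N\ge3$ workers, we obtain the unstable window for every $T\ge3$ in dimension two, with constants depending on $N$. This includes the values $N=100$ and $T=10$ simulated in \cite{Elgabli}. For fixed $N$ and model size and large $T\le c\sqrt\kappa$, we match the lower bound up to $\ln^2T$.
\end{itemize}

Our examples build on known mechanisms. Splitting methods rotate slowly between nearly parallel subspaces \cite{Bauschke}, and an oscillator can gain energy from random \cite{BFP} or periodic \cite{YS} modulation. A loss of acceleration for a different reason, adversarial changes of a communication graph, is proved in \cite{Metelev}.

Section~II describes the model. Section~III gives the upper bounds, Section~IV gives the lower bounds, and Section~V concludes. The longer proofs are in the appendices.

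\section{Analog Federated ADMM under Block Fading}

\subsection{Problem Formulation}
There are $N\ge2$ workers, whose losses $f_n:\R^d\to\R$ are $m$-strongly convex with $L$-Lipschitz gradients. Their sum has minimizer $\Theta^\star$ and minimum $F^\star$. For a penalty $\rho>0$, we write
\[
\kappa=L/m,\qquad \tau=\min\{\rho/m,\,L/\rho\},\qquad \sigma=\max\{\rho/m,\,L/\rho\}.
\]
Thus $\tau\sigma=\kappa$ and $\sigma\ge1$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

\subsection{Time-varying Channel}
As in the experiments of \cite{Elgabli}, all channel coefficients are redrawn every $T$ iterations. The gains $u_{n,i}=|h_{n,i}|^2$ are i.i.d.\ over workers, subcarriers, and blocks. The phases are uniform, so every coefficient changes at a block boundary. We call the gain distribution \emph{admissible} if
\[
\E u=1,\qquad \nu:=\Var u>0,\qquad \E u^k<\infty\ \ \forall k\ge1,\qquad \Pr(u\le x)\le Cx\ \ \forall x>0 .
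\]
Rayleigh fading, where $u$ is exponential, is admissible. So are Rician fading and every non-constant unit-mean distribution on an interval $[1/\chi,\chi]$. Within a block, let $W_n=\rho\diag(u_{n,1},\dots,u_{n,d})$ and $S=\sum_nW_n$.

\subsection{Primal, Dual, and Global Model Updates}
Let $\theta_n$ be the local models, $\Theta$ the global model, $g_n=\nabla f_n(\theta_n)$, and $G=\sum_ng_n$. With the real multipliers $\mu_{n,i}=\lambda_{n,i}^*h_{n,i}$, Algorithm~1 of \cite{Elgabli} reads
\begin{gather*}
0=g_n^{k+1}+\mu_n^k+W_n(\theta_n^{k+1}-\Theta^k),\qquad
S\Theta^{k+1}=\sum_n(W_n\theta_n^{k+1}+\mu_n^k),\\
\mu_n^{k+1}=\mu_n^k+W_n(\theta_n^{k+1}-\Theta^{k+1}).
\end{gather*}
An \emph{ordinary} iteration solves the first equation for $\theta_n^{k+1}$. The first iteration of each block is a \emph{reset}, which keeps $\theta_n^{k+1}=\theta_n^k$ and solves that equation for $\mu_n^k$. The run starts at a block boundary. We assume $T\ge2$, since for $T=1$ the local models never move.

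Both kinds of iteration give $\mu_n^{k+1}=-g_n^{k+1}-W_n(\Theta^{k+1}-\Theta^k)$, so the multipliers can be eliminated. The state is $z=(\Theta,g)$. Numbering the states of one block by $k=0,\dots,T$, we have $g^1=g^0$ and
\begin{align}
g_n^{k+1}-g_n^k&=W_n(\Theta^k-S^{-1}G^k-\theta_n^{k+1}), &&1\le k<T,\label{eq:worker}\\
\Theta^{k+1}&=\Theta^k-S^{-1}G^{k+1}, &&0\le k<T.\label{eq:server}
\end{align}
For $k\ge2$, it follows that $\Theta^k=S^{-1}\sum_nW_n\theta_n^k$, a coordinatewise convex combination of the local models.

\subsection{Iteration Complexity}
Let $e=\sum_n\|\theta_n-\Theta^\star\|^2$, and let $e_j$ be its value after $j$ blocks. Define
\[
\Gamma=\sup_{z^0}\limsup_{j\to\infty}(\E e_j)^{1/j},\qquad
K(\rho)=\sup_{f_1,\dots,f_N}\frac{T}{\ln(1/\Gamma)},\qquad K^\star=\inf_{\rho>0}K(\rho),
\]
where the ratio is $\infty$ if $\Gamma\ge1$. Thus $K(\rho)$ is the worst-case asymptotic number of iterations per unit decrease of $\ln\E e$. The penalty in $K^\star$ may depend on $m,L,N,d,T$, and the gain distribution.

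\section{Convergence Analysis}
For a tuple $x=(x_n)$, let $\|x\|_W^2=\sum_nx_n^\top W_nx_n$, and define $\|x\|_{W^{-1}}$ and $\|x\|$ likewise. Inside such expressions, a single vector stands for the constant tuple. Put $r_n=\theta_n-\Theta$. The residuals of a block are
\[
R_k=\|G^k\|_{S^{-1}}^2+\|r^k\|_W^2,\qquad \Sigma=\sum_{k=2}^TR_k .
\]
To compare different blocks, we use two functions of the state that do not involve the channel:
\[
Q=\frac{\|G\|^2}{N\rho}+\rho\|r\|^2,\qquad \Lambda=\sum_nf_n(\theta_n)-\ip{g,r}-F^\star .
\]

\begin{lemma}\label{lem:block}
Consider one block, and let $w_{\min}>0$ and $w_{\max}$ be the extreme diagonal entries of the $W_n$. The following hold with an absolute constant $C$.
\begin{itemize}
\item[(i)] $R_k\le CR_0$ for all $k$, $\ (T-1)R_T\le\Sigma$, and $R_T\le CR_0\big(1+\frac{2}{L/w_{\min}+w_{\max}/m}\big)^{-(T-2)}$.
\item[(ii)] $\Sigma-C(1+\frac{w_{\max}}m)R_0\le\Lambda^T-\Lambda^0\le\min\big\{\Sigma+CR_0,\ -\Sigma+C(1+\frac L{w_{\min}})R_0\big\}$.
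\item[(iii)] $\|g^T-g^0\|_{W^{-1}}\le C\sqrt{R_0}+\sqrt{T\Sigma}$ and $m\|\theta^T-\theta^0\|^2\le CTR_0$.
\item[(iv)] Every state satisfies $-\frac L\rho Q\le\Lambda\le(1+\frac\rho m)Q-\frac m4e$.
\end{itemize}
\end{lemma}
See Appendix~\ref{app:block} for the proof, which starts from the monotonicity of ADMM residuals due to He and Yuan \cite{HeYuan}. By (ii), up to a boundary term, $\Lambda$ falls by $\Sigma$ when $\rho$ is large and rises by $\Sigma$ when $\rho$ is small. This leads to our upper bounds.

\begin{theorem}\label{thm:upper}
A-FADMM satisfies the following statements.
\begin{itemize}
\item[(a)] Let the gains of the blocks be arbitrary numbers in $[1/\chi,\chi]$. If $T\ge C(1+\tau)$, then $e_j=O(\exp(-cjT/\sigma))$ as $j\to\infty$, uniformly over the gains. Hence $K(\rho)\le C\sigma$. Here $c$ and $C$ depend only on $\chi$.
\item[(b)] Let the fading be Rayleigh, $N\ge3$, and $m\le\rho\le\sqrt{mL}$. If $T\ge C\tau\ln T$, then $K(\rho)\le C(T+\sigma\ln T)$. Here $C$ depends only on $N$ and $d$.
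\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:upper}. Its Lyapunov function is $\pm\Lambda$ plus a multiple of $Q$, in the spirit of the Lagrangian potentials used for non-convex ADMM \cite{HLR}. Paying for each channel change by contraction would require $T\gtrsim\sigma$. The theorem replaces $\sigma$ by $\tau$, which the choice of $\rho$ can make small.

\section{Lower Bound Analysis}
We first record that a penalty far from $\sqrt{mL}$ is slow.

\begin{lemma}\label{lem:slow}
For an admissible distribution, $\sigma\ge CT$ implies $K(\rho)\ge c\sigma$. The constants depend only on the distribution.
\end{lemma}
The proof is in Appendix~\ref{app:slow}. Our main result shows that the other penalties are unstable, so the condition $T\gtrsim\tau$ in Theorem~\ref{thm:upper}(a) is necessary.

\begin{theorem}\label{thm:window}
For every admissible distribution there are constants $c,C,T_0,d_0$ with the following property. If $N\ge2$, $d\ge d_0$, $T\ge T_0$, and
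\begin{equation}\label{eq:window}
CmT\le\rho\le L/(CT),
\end{equation}
then some $m$-strongly convex and $L$-smooth quadratic losses have $\Gamma\ge1+c$.
\end{theorem}
The proof, in Appendix~\ref{app:window}, uses stiff losses whose valleys meet at an angle of order $1/T$, so that the iterates oscillate on the time scale of a block. For bounded $N$, fluctuations of the gains feed the oscillation. For large $N$ they average out, and a second mechanism is needed. A worker's gradient becomes correlated with its gain during a block, and this correlation is erased at the boundary. The averaged system is therefore modulated with period $T$, and we tune several modes to resonate with it.

For Rayleigh fading and a given number of workers, the threshold on $T$ can be made explicit.

\begin{theorem}\label{thm:rayleigh}
Let the fading be Rayleigh and $N\ge3$. There is $C=C(N)$ such that, for all $d\ge2$, all $T\ge3$, and all $\rho$ satisfying \eqref{eq:window}, some $m$-strongly convex and $L$-smooth quadratic losses have $\Gamma>1$.
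\end{theorem}
Appendix~\ref{app:rayleigh} proves this by comparing the energy supplied by fading with the damping of ADMM itself. Combining the results gives the iteration complexity.

\begin{corollary}\label{cor}
Let the gain distribution be admissible. In (a) and (b), the constants depend only on this distribution.
\begin{itemize}
\item[(a)] If $N\ge2$, $d\ge d_0$, and $T_0\le T\le c\sqrt\kappa$, then $K^\star\ge c\kappa/T$.
\item[(b)] If the gains lie in $[1/\chi,\chi]$ and $T\ge T_0$, then $K^\star\le C(\kappa/T+\sqrt\kappa)$. Hence $K^\star\asymp\kappa/T$ in the range of (a).
\item[(c)] For Rayleigh fading with $N\ge3$ and $d\ge2$, we have $K^\star\ge c_N\kappa/T$ for $3\le T\le c_N\sqrt\kappa$, and $K^\star\le C_{N,d}\,\kappa\ln^2(T)/T$ for $C_{N,d}\le T\le\sqrt\kappa$.
\end{itemize}
\end{corollary}
\begin{proof}
Condition \eqref{eq:window} says that $\tau\ge CT$, and then $K(\rho)=\infty$ by Theorem~\ref{thm:window} or~\ref{thm:rayleigh}. Otherwise $\sigma>\kappa/(CT)$. This is a large multiple of $T$ when $T/\sqrt\kappa$ is small, so Lemma~\ref{lem:slow} gives $K(\rho)\ge c\kappa/T$. For the upper bounds, apply Theorem~\ref{thm:upper} with $\rho=m\min\{\sqrt\kappa,cT\}$ in (b) and $\rho=cmT/\ln T$ in (c).
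\end{proof}

\section{Conclusion}
For admissible bounded gains, $d\ge d_0$, and $T\ge T_0$, A-FADMM keeps the $O(\sqrt\kappa)$ complexity of ADMM exactly when the coherence time is at least of order $\sqrt\kappa$. Below that scale its complexity has order $\kappa/T$ for any number of workers, and a penalty of order $mT$ attains it. We close with the limits of these results.
\begin{itemize}
\item \textbf{Error Criterion:} The lower bounds are worst-case and in mean square. We do not prove almost sure divergence, and the results do not conflict with fast convergence on a particular dataset.
\item \textbf{Rayleigh Fading:} A gap of $\ln^2T$ remains, and the constant in our upper bound depends on $N$ and $d$.
\item \textbf{Short Blocks:} We have not optimized $T_0$ or $d_0$. Below $T_0$, our instability result covers only Rayleigh fading with $N\ge3$ and $T\ge3$.
\end{itemize}

\section{Appendices}

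\subsection{Proof of Lemma \ref{lem:block}}\label{app:block}
Let $v^k=-S^{-1}G^k$, $A_k=\|v^k\|_S^2$, and $B_k=\|r^k\|_W^2$, so that $R_k=A_k+B_k$. The reset gives $v^1=v^0$, $r^1=r^0-v^0$, and $\Lambda^1=\Lambda^0-A_0$. Write $\Delta$ for the increment from $k$ to $k+1$. For $k\ge1$, \eqref{eq:worker} and \eqref{eq:server} give
\begin{equation}\label{eq:inc}
W_n^{-1}\Delta g_n=-\Delta v-r_n^{k+1},\qquad \Delta\theta_n=v^{k+1}+\Delta r_n,\qquad \sum_nW_nr_n^{k+1}=0 .
\end{equation}
The last identity says that $r^{k+1}$ is $W$-orthogonal to constant tuples. Put $I_k=\ip{\Delta g,\Delta\theta}$. Strong convexity and cocoercivity give $I_k\ge m\|\Delta\theta\|^2$ and $I_k\ge\|\Delta g\|^2/L$. Hence
\begin{equation}\label{eq:AB}
B_{k+1}+\|\Delta v\|_S^2=\|\Delta g\|_{W^{-1}}^2\le\frac{L}{w_{\min}}I_k\quad(k\ge1),\qquad
A_{k+1}\le\|\Delta\theta\|_W^2\le\frac{w_{\max}}mI_k\quad(k\ge2).
\end{equation}

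\emph{Proof of (i).} For $k=1$ we have $W^{-1}\Delta g+\Delta\theta=2v^0-r^0$. Squaring gives $\|\Delta g\|_{W^{-1}}^2+2I_1\le5R_0$, so $R_2\le CR_0$. For $k\ge2$, orthogonality gives $I_k=-\ip{\Delta v,v^{k+1}}_S-\ip{r^{k+1},\Delta r}_W$, that is,
\[
R_k-R_{k+1}=2I_k+\|\Delta v\|_S^2+\|\Delta r\|_W^2 .
\]
Together with \eqref{eq:AB}, this proves (i). It also gives
\begin{equation}\label{eq:sumI}
\sum_{k=1}^{T-1}\big(I_k+\|v^{k+1}-v^k\|_S^2\big)\le CR_0 .
\end{equation}

\emph{Proof of (ii).} By convexity, $\sum_n\Delta f_n(\theta_n)=\ip{g^k,\Delta\theta}+\delta_k$ with $0\le\delta_k\le I_k$. For $k\ge1$, \eqref{eq:inc} then yields
\[
\Delta\Lambda=\ip{G^k,v^{k+1}}-\ip{\Delta g,r^{k+1}}+\delta_k
=B_{k+1}-\tfrac12\big(A_k+A_{k+1}-\|\Delta v\|_S^2\big)+\delta_k .
\]
Summing and using \eqref{eq:sumI}, we get $|\Lambda^T-\Lambda^0-\sum_{k=2}^T(B_k-A_k)|\le CR_0$. The sum equals both $\Sigma-2\sum A_k$ and $-\Sigma+2\sum B_k$. Now \eqref{eq:AB}, \eqref{eq:sumI}, and $A_2\le CR_0$ give (ii).

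\emph{Proof of (iii).} By \eqref{eq:inc}, $W^{-1}(g^T-g^0)=v^1-v^T-\sum_{k=2}^Tr^k$, which gives the first bound. The second follows from $m\|\Delta\theta\|^2\le I_k$, \eqref{eq:sumI}, and Cauchy--Schwarz.

\emph{Proof of (iv).} Smoothness gives $\Lambda\ge\sum_nf_n(\Theta)-F^\star-\frac L2\|r\|^2\ge-\frac L\rho Q$. Strong convexity gives
\[
\Lambda\le\ip{G,\Theta-\Theta^\star}-\frac m2e
=\sum_n\Big\langle\frac GN,\ \theta_n-\Theta^\star-r_n\Big\rangle-\frac m2e
\le\frac{\|G\|^2}{mN}+\frac Q2-\frac m4e .
\]
Since $\|G\|^2/N\le\rho Q$, this proves (iv). \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Let $s=-1$ if $\rho\le\sqrt{mL}$, and $s=1$ otherwise. Suppose that, from every initial state, one block satisfies
\begin{equation}\label{eq:drift}
\E[s\Lambda^T+bQ^T]\le s\Lambda^0+aQ^0,\qquad b\ge4\max\{a,1+\tau\}.
\end{equation}
Put $\Psi=s\Lambda+bQ/2$. Lemma~\ref{lem:block}(iv) gives $bQ/4\le\Psi\le(2\sigma+b/2)Q$ and $me\le12\sigma Q$. By \eqref{eq:drift}, $\E[\Psi^T+bQ^T/2]\le\Psi^0$. Therefore
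\begin{equation}\label{eq:rate}
\E e_j=O\Big(\Big(1+\frac b{4\sigma+b}\Big)^{-j}\Big).
\end{equation}

\emph{Proof of (a).} Here $Q^k/\chi\le R_k\le\chi Q^k$. By Lemma~\ref{lem:block}(i) and (ii), \eqref{eq:drift} holds without expectations, with $a=C(1+\tau)$ and $b=(T-1)/\chi$. Fix a large constant $C'$. If $T\le C'\sigma$, then \eqref{eq:rate} is the claimed rate. If $T>C'\sigma$, Lemma~\ref{lem:block}(i) directly gives
\[
Q^T\le C\big(1+1/(\chi\sigma)\big)^{-(T-2)}Q^0\le\exp(-cT/\sigma)Q^0 .
\]

\emph{Proof of (b).} Now $s=-1$ and $\tau=\rho/m\ge1$. Let $\bar u=\max\{1,\max u_{n,i}\}$, $\underline u=\min u_{n,i}$, and $Y=\bar u+N\rho\|S^{-1}\|$. Then $R_0\le YQ^0$. Since $N\ge3$, $\|S^{-1}\|$ has moments of every order below $3$, and so $\E(\bar uY)^2<\infty$.

We first bound $\Sigma$ in terms of its mean. All gains lie in $[1/2,2]$ with positive probability. Hence some such realization, run from the same initial state, has residual sum $\Sigma'\le C\E\Sigma$. Mark its final state by primes, so that $Q'\le C\Sigma'/T$. Strong convexity gives
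\[
\Lambda^T-\Lambda'\le\ip{G^T,\Theta^T-\Theta'}-\ip{g^T-g',r'}-\frac m2\|\theta^T-\theta'\|^2 .
\]
Moreover, $\ip{G^T,\Theta^T-\Theta'}=-\ip{v^T,\theta^T-\theta'+r'}_W$. Apply Young's inequality to the term containing $\theta^T-\theta'$, and Lemma~\ref{lem:block}(iii) to both $g^T-g^0$ and $g'-g^0$. This gives
\begin{align*}
\Lambda^T-\Lambda'&\le C\bar u\tau R_0+\big(C\sqrt{R_0}+\sqrt{T\Sigma}\big)\sqrt{\bar uQ'}+C\big(\sqrt{Q^0}+\sqrt{T\Sigma'}\big)\sqrt{Q'}\\
&\le\tfrac12\Sigma+C\bar u(\Sigma'+\tau R_0+Q^0).
\end{align*}
On the other hand, Lemma~\ref{lem:block}(ii) gives $\Lambda^T-\Lambda'\ge\Sigma-\Sigma'-C\bar u\tau R_0-CQ^0$. Thus
\begin{equation}\label{eq:compare}
\Sigma\le C\bar uY(\E\Sigma+\tau Q^0).
\end{equation}

On the event $\underline u\ge T^{-4}$, we use \eqref{eq:compare} with $Q^T\le(\bar u+1/\underline u)\Sigma/(T-1)$ and
\[
\E\big[\bar uY(\bar u+1/\underline u);\ \underline u\ge T^{-4}\big]\le C\ln T .
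\]
To verify this last bound, write $1/\underline u\le\sum1/u_{n,i}$. In the term $(n,i)$, delete worker $n$ from $S$, which leaves at least two workers. Also bound $\bar u$ by $1+u_{n,i}$ times the same maximum without $u_{n,i}$. The expectation then factorizes, and the integral over $u_{n,i}\ge T^{-4}$ is $O(\ln T)$.

On the complementary event, we use that $\Theta^T$ is a convex combination of the local models, so $\|r^T\|\le C\|\theta^T-\Theta^0\|$. Lemma~\ref{lem:block}(i) and (iii) then give $Q^T\le C\bar uYT\tau Q^0$. This event has probability $O(T^{-4})$, so by Cauchy--Schwarz it contributes at most $C\tau Q^0/T$ to $\E Q^T$.

Altogether, $b\,\E Q^T\le\E\Sigma+\tau Q^0$ with $b=T/(C\ln T)$. Lemma~\ref{lem:block}(ii) gives $\E[-\Lambda^T+\Sigma]\le-\Lambda^0+C\tau Q^0$. Hence \eqref{eq:drift} holds with $a=C\tau$, and \eqref{eq:rate} gives $K(\rho)\le CT(1+\sigma/b)$. \qed

\subsection{Tools for the Lower Bounds}\label{app:tools}
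From now on $\rho=1$, which amounts to dividing the losses by $\rho$. Hessians with spectrum in $[1/\tau,\tau]$ are then allowed. An example extends to higher dimensions by adding decoupled coordinates.

Our losses are quadratic forms, so the blocks act on the state by i.i.d.\ matrices $M_j$. These are square integrable by Lemma~\ref{lem:block}(iii), because $\E\|S^{-1}\|<\infty$. For a square integrable random matrix $M$, put $\varrho(M)=\spr\E[M\otimes M]$, where $\spr$ is the spectral radius. This is the exponential growth rate of $\E\|M_j\cdots M_1\|^2$. It is continuous in $L^2$, and it does not increase on passing to a deterministic invariant subspace or quotient. At block ends, $e$ is comparable to $\|z\|^2$. Independence and Jensen's inequality therefore give
\begin{equation}\label{eq:jensen}
\Gamma=\varrho(M)\ge\varrho(M\one_{\mathcal A})\ge\varrho\big(\E[M\one_{\mathcal A}\mid\mathcal G]\big)\ge\big(\spr\E[M\one_{\mathcal A}]\big)^2
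\end{equation}
for any event $\mathcal A$ and $\sigma$-field $\mathcal G$ determined by the gains of one block.

We also need a discrete version of the classical calculation for an oscillator with random frequency \cite{BFP}.

\begin{lemma}\label{lem:osc}
Let $\omega_0,\omega_1,\dots$ be i.i.d. Let $a_j=a(\omega_j)$, $b_j=b(\omega_j)$, and $\mathsf D_j=\mathsf D(\omega_{j-1},\omega_j)\in\R^{2\times2}$ be bounded, with $\bar a=\E a>0$ and $\bar b=\E b>0$. Let $\zeta_j\in\R^2$ be a function of $\omega_0,\dots,\omega_{j-1}$, with $\zeta_1$ bounded and nonzero. Suppose that, as $\epsilon\to0$, uniformly in $j\ge1$ and in the outcome,
\[
\zeta_{j+1}=(I+\epsilon\mathsf A_j+\epsilon^2\mathsf D_j)\zeta_j+o(\epsilon^2)\|\zeta_j\|,\qquad
\mathsf A_j=\begin{pmatrix}0&-a_j\\b_j&0\end{pmatrix}.
\]
Put $V=\Var a/\bar a^2+\Var b/\bar b^2$. If $\Phi:=\bar a\bar b(1+V/2)+\E\tr\mathsf D_j>0$, then $\E\|\zeta_j\|^2$ grows exponentially for all small $\epsilon>0$.
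\end{lemma}
\begin{proof}
Rescale one coordinate so that $\bar a=\bar b$, which preserves $\Phi$. Then $\bar{\mathsf A}=\E\mathsf A_j$ is skew-symmetric, and $Z=\E[\mathsf A_j^\top\mathsf A_j+\mathsf D_j+\mathsf D_j^\top]$ has trace $2\Phi$. The map $Y\mapsto\bar{\mathsf A}^\top Y+Y\bar{\mathsf A}$ is a bijection of the traceless symmetric $2\times2$ matrices. Choose $Y$ with image $\Phi I-Z$, and let $E_j=\E[\zeta_j^\top(I+\epsilon Y)\zeta_j]$. Expand $E_{j+1}$ for $j\ge2$. The matrix $\mathsf A_j$ is independent of $\zeta_j$. The matrix $\mathsf D_j$ is independent of $\zeta_{j-1}=\zeta_j+O(\epsilon)\|\zeta_j\|$. Hence both can be averaged, and $E_{j+1}=(1+\epsilon^2\Phi+o(\epsilon^2))E_j$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:slow}}\label{app:slow}
Take $d=1$ and $f_n(\theta)=a\theta^2/2$. By \eqref{eq:jensen}, it suffices to find an eigenvalue of some $\E[M\one_{\mathcal A}]$ that is at least $1-CT/\sigma$.

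If $\sigma=L$, take $a=\sigma$, and start from $\Theta=0$ and $\theta=(1,-1,0,\dots,0)$. This state spans the states that are odd under the exchange of workers 1 and 2, so it is an eigenvector of $\E M$. Here $R_0=u_1+u_2$. Lemma~\ref{lem:block}(i) and (iii) give $|\theta_1^T-1|\le CT\sqrt{u_1R_0}/\sigma$, which bounds the eigenvalue as required.

If $\sigma=1/m$, take $a=1/\sigma$. Put $\epsilon=aN/S$ and $q_n=a/(a+u_n)$. Jensen's inequality and admissibility give $\E\epsilon\le a\,\E[2/(u_1+u_2)]\le Ca$ and $\E q_n\le\E\sqrt{a/u_n}\le C\sqrt a$. With $\bar\theta=N^{-1}\sum_n\theta_n$, the ordinary updates are
\[
\theta_n^+=q_n\theta_n+(1-q_n)(\Theta-\epsilon\bar\theta),\qquad \Theta^+=\Theta-\epsilon\bar\theta^+ .
\]
The event $\mathcal A=\{T\epsilon\le1\}$ has probability at least $1-CTa$. The maximum norm of $(\Theta,\theta)$ grows by at most $(1+\epsilon)^2$ per iteration, hence by a bounded factor per block on $\mathcal A$. For an initial state of norm one, it follows on $\mathcal A$ that $|\Theta^T-\Theta^0|\le CT\epsilon$ and $|\theta_n^T-\Theta^0|\le C(T\epsilon+q_n)$. By symmetry, $\E[M\one_{\mathcal A}]$ preserves the states with equal local models. There its matrix in the coordinates $(\Theta,\bar\theta)$ is
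\[
\begin{pmatrix}1+O(Ta)&O(Ta)\\O(1)&O(Ta+\sqrt a)\end{pmatrix}.
\]
For a large constant $C'$ and small $Ta$, the characteristic polynomial is negative at $1-C'Ta$. It therefore has a larger real root. \qed

\subsection{Proof of Theorem \ref{thm:window}}\label{app:window}
Step 1 treats each fixed $N$ and all large $T$. Steps 2--4 treat all large $N$ and $T$ with uniform constants. Together they prove the theorem.

\emph{Step 1: A fixed number of workers.} Let $d=2$, $\theta_n=(p_n,x_n)$, and $\Theta=(P,X)$. For $\phi,\eta\in(0,1]$, take
\begin{equation}\label{eq:two}
f_n(p,x)=\frac1{2\eta}(p+s_n\phi x)^2+\frac\eta2x^2,\qquad s_1=1,\quad s_n=0\ \ (n\ge2).
\end{equation}
The Hessians have spectrum in $[\eta/4,4/\eta]$. Let $u_n$ and $u_n'$ be the gains on the two coordinates, and put
\[
U=\sum_nu_n,\qquad \xi=\frac{u_1}U,\qquad \beta=u_1(1-\xi),\qquad \alpha=\frac1{\sum_nu_n'} .
\]
Replace $p_n$ by the coordinate $\gamma_n=(p_n+s_n\phi x_n)/\eta$, and let $H=\sum_n\gamma_n$. Then $g_n=(\gamma_n,\,s_n\phi\gamma_n+\eta x_n)$. With $\bar P=P-H/U$ and $\bar X=X-\alpha(\phi\gamma_1+\eta\sum_nx_n)$, \eqref{eq:worker} becomes
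\begin{equation}\label{eq:twostep}
\begin{aligned}
\gamma_n^+-\gamma_n&=u_n(\bar P-\eta\gamma_n^++s_n\phi x_n^+),\\
s_n\phi(\gamma_n^+-\gamma_n)+\eta(x_n^+-x_n)&=u_n'(\bar X-x_n^+).
\end{aligned}
\end{equation}
This system has determinant $(1+\eta u_n)(\eta+u_n')+s_n\phi^2u_n>0$. So the matrix $\mathsf O(\phi,\eta)$ of an ordinary iteration is analytic, including at $\eta=0$ and $\phi=0$.

At $\phi=\eta=0$, it sends $(P,H)$ to $(0,UP)$, sets $x_n=X$, and preserves $X$ and $\gamma_n-u_nH/U$. Hence $\mathsf O(0,0)^2=\mathsf O(0,0)^3=\Pi$ is a projection onto the deterministic subspace $\{P=H=0,\ x_n=X\ \forall n\}$. The reset at $(0,0)$ changes only $P$, which $\Pi$ ignores.

Set $\phi=\epsilon/T$ and $\eta=\eta_0/T$, and write $\mathsf O=\mathsf O(0,0)+\mathsf O_1/T+O(T^{-2})$. By first-order perturbation theory \cite[Ch.~II]{Kato}, a similarity $I+O(1/T)$ splits $\mathsf O$ into two blocks. One is $I+\Pi\mathsf O_1\Pi/T+O(T^{-2})$ on the range of $\Pi$, and the other tends to a nilpotent matrix. Thus, uniformly on compact sets of positive gains,
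\begin{equation}\label{eq:limit}
M\longrightarrow\exp(\Pi\mathsf O_1\Pi)\,\Pi\qquad(T\to\infty).
\end{equation}
The limit is continuous in $\eta_0$. For $\eta_0=0$ and a state in the range of $\Pi$, one iteration changes $X$ by $-\phi\alpha\gamma_1$ and $\gamma_1-\xi H$ by $\phi\beta X$, to first order. So on this range the limit acts on $(X,\gamma_1)$ by
\[
M_\infty=\exp(\epsilon\mathsf A)=(\cos\omega)I+\frac{\sin\omega}\omega\,\epsilon\mathsf A,\qquad
\mathsf A=\begin{pmatrix}0&-\alpha\\\beta&0\end{pmatrix},\qquad\omega=\epsilon\sqrt{\alpha\beta}.
\]

The variables $\alpha$ and $\beta$ are independent, and admissibility gives $\E\alpha^{7/4}<\infty$. We have $|1-\sin\omega/\omega|\le C\omega^{3/2}$ and $|\cos\omega-1+\omega^2/2|\le C\omega^3$. Hence $M_\infty=I+\epsilon\mathsf A-\frac12\epsilon^2\alpha\beta I+o(\epsilon^2)$ in $L^1$. Choose a finite $\sigma$-field $\mathcal G$ for which $\E[\alpha\mid\mathcal G]$ is not constant. Conditioning on $\mathcal G$ makes the remainder uniform, and Lemma~\ref{lem:osc} applies with $\Phi=\E\alpha\,\E\beta\,V/2>0$. So we can fix $\epsilon$ with $\varrho(\E[M_\infty\mid\mathcal G])>1$.

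By continuity and Jensen's inequality, $\varrho(M_\infty\one_{\mathcal A})>1$ for a large compact set $\mathcal A$ of positive gains. Fix a sufficiently small $\eta_0>0$. Then \eqref{eq:limit} and \eqref{eq:jensen} give $\Gamma\ge1+c_N$ for all large $T$. The losses are allowed when $\tau\ge4T/\eta_0$.

\emph{Step 2: An unstable averaged system.} Let $B$ be a symmetric $J\times J$ matrix, $D$ a nonnegative diagonal matrix, and $\eta\ge0$. In Steps 2--4, $U$ is a $J\times J$ diagonal matrix of independent gains. For $0\le t\le1$, consider
\begin{equation}\label{eq:mf}
\dot y=U(BX-Dy),\qquad \dot X=-B\,\E y-\eta X,
\end{equation}
with deterministic initial values $X_0,y_0\in\R^J$. Solving for $y$ turns this into a linear Volterra equation for the deterministic function $X$. The linear map $\mathcal M:(X_0,y_0)\mapsto(X(1),\E y(1))$ is therefore well defined and continuous in $(B,D,\eta)$. We claim that $\spr\mathcal M>1$ for some $B$, $D\succ0$, and $\eta>0$.

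Let $\omega_l=(2l-1)\pi$. Since $\sum_l1/\omega_l$ diverges and $\nu>0$, we can choose $J$ so that
\begin{equation}\label{eq:harm}
h:=\frac\nu J\sum_{l=1}^J\frac1{\omega_l}>\frac{1+\nu}{2J}.
\end{equation}
Let $\Omega$ be symmetric with eigenvalues $\omega_1,\dots,\omega_J$, and with unit eigenvectors whose first coordinates all equal $J^{-1/2}$. Let $\mathbf e$ be the first coordinate vector. For now, take $B=\Omega+\epsilon hI$, $D=\epsilon\,\mathbf e\mathbf e^\top$, and $\eta=0$.

Up to $O(\epsilon)$ in $L^2$, we have $y_1(t)=y_1(0)+U_{11}\int_0^t(BX)_1$. Hence
\[
\E[U_{11}y_1(t)]=(1+\nu)\E y_1(t)-\nu y_1(0)+O(\epsilon).
\]
The complex vector $Z=X+\mathrm i\,\E y$ therefore satisfies
\[
\dot Z=\mathrm iBZ-\mathrm i\epsilon\big[(1+\nu)\operatorname{Im}Z_1(t)-\nu\operatorname{Im}Z_1(0)\big]\mathbf e+O(\epsilon^2).
\]
Since $\exp(\mathrm i\Omega)=-I$, we get $\mathcal M=-(I+\epsilon\mathcal N)+O(\epsilon^2)$ for a real matrix $\mathcal N$.

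Let $\mathsf k(t)=\mathbf e^\top\exp(-\mathrm i\Omega t)\mathbf e=J^{-1}\sum_l\exp(-\mathrm i\omega_lt)$. At $\epsilon=0$, $Z_1(t)$ is a combination of the functions $\exp(\mathrm i\omega_lt)$. All sums and differences of the $\omega_l$ are multiples of $2\pi$, so
\[
\int_0^1\mathsf k\,\operatorname{Im}Z_1\,dt=\frac{Z_1(0)}{2\mathrm iJ},\qquad \nu\int_0^1\mathsf k\,dt=\frac{2h}{\mathrm i}.
\]
Variation of constants now gives
\[
(\mathcal NZ)_1=\mathrm ihZ_1-\frac{1+\nu}{2J}Z_1+2h\operatorname{Im}Z_1 .
\]
Thus $\operatorname{Re}Z_1+\operatorname{Im}Z_1$ is a left eigenvector of $\mathcal N$ with eigenvalue $h-(1+\nu)/(2J)$, which is positive by \eqref{eq:harm}. So $\spr\mathcal M>1$ for a small $\epsilon>0$. By continuity, this persists when we take a small $\eta>0$ and add $\eta I$ to $D$. We fix these $B,D,\eta$, which depend only on the gain distribution.

\emph{Step 3: Losses that realize the averaged system.} Let $d=2J$, $\phi=1/T$, $\theta_n=(p_n,x_n)\in\R^J\times\R^J$, and $\Theta=(P,X)$. Choose signs $s_n=\pm1$ with zero sum, except that one worker has $s_n=0$ if $N$ is odd. Take
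\[
f_n(p,x)=\frac1{2\phi}\|p+\phi s_nBx\|_{D^{-1}}^2+\frac{\phi\eta}2\|x\|^2 .
\]
The Hessians have spectrum in $[c/T,CT]$. Write $g_n=(\gamma_n,g_n^x)$, so that
\begin{equation}\label{eq:coords}
p_n=\phi(D\gamma_n-s_nBx_n),\qquad g_n^x=\phi(s_nB\gamma_n+\eta x_n).
\end{equation}
Correspondingly, let $W_n=\diag(U_n,U_n')$, $S'=\sum_nU_n'$, and $G^x=\sum_ng_n^x$.

The problem is invariant under permutations of workers with the same sign, and under exchanging the two signs while negating $p$. The states fixed by this group form a space $\mathcal V$ with coordinates $(X,y,q,q')$. In it, $P=0$, $\gamma_n=s_ny$, $g_n^x=q$ if $s_n\ne0$, and $g_n^x=\sqrt Nq'$ if $s_n=0$. The coordinate $q'$ is absent for even $N$. Let $\bar M$ be the matrix of the map on $\mathcal V$ that applies $M$ and then averages over the group. Step 4 proves the following claim.
\begin{quote}
As $N,T\to\infty$ in any manner, the columns of $\bar M$ for $(X,y)$ converge in probability to $\binom{\mathcal M}{0}$, and the other columns are bounded in probability.
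\end{quote}
Fix $p_0<1$ with $p_0\spr\mathcal M>1$. By the claim, there are events $\mathcal A$, defined in terms of $\bar M$ and of probability at least $p_0$, on which the first columns converge uniformly and the others are uniformly bounded. Letting the group permute the gains does not change $\bar M$. Hence $\E[M\one_{\mathcal A}]$ commutes with the group, and acts on $\mathcal V$ as $\E[\bar M\one_{\mathcal A}]$. Every limit point of the latter matrices is block triangular with a diagonal block $p_1\mathcal M$, where $p_1\ge p_0$. By \eqref{eq:jensen}, $\Gamma\ge1+c$ for all large $N$ and $T$.

\emph{Step 4: Proof of the claim.} Let $\|z\|_*^2=\|\Theta\|_S^2+\|g\|_{W^{-1}}^2$. For any sequence of states $\hat z^1,\dots,\hat z^T$, define its defects in \eqref{eq:worker} and \eqref{eq:server} by
\[
a_n^k=W_n^{-1}\Delta\hat g_n+\hat\theta_n^{k+1}-\hat\Theta^k+S^{-1}\hat G^k,\qquad
b^k=\Delta\hat\Theta+S^{-1}\hat G^{k+1}.
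\]
Every true trajectory then satisfies
\begin{equation}\label{eq:stab}
\|\hat z^T-z^T\|_*\le\|\hat z^1-z^1\|_*+\sum_{k=1}^{T-1}\big(2\|a^k\|_W+\|b^k\|_S\big).
\end{equation}
Indeed, by linearity the difference has the same defects. Denote it temporarily by $z$. One step gives $\theta^++W^{-1}g^+=\zeta+a$, where $\zeta_n=\Theta+W_n^{-1}g_n-S^{-1}G$ and $\|\zeta\|_W^2=\|z\|_*^2-\|G\|_{S^{-1}}^2$. Since $\ip{g^+,\theta^+}\ge0$,
\[
\|\theta^+\|_W^2+\|g^+\|_{W^{-1}}^2\le(\|z\|_*+\|a\|_W)^2 .
\]
Also, $\Theta^+=S^{-1}\sum_nW_n(\theta_n^+-a_n)+b$, and weighted averaging is a $W$-orthogonal projection. This proves \eqref{eq:stab}.

We may assume $S\succeq NI/2$, which holds with probability tending to one. We write $O_P$ and $o_P$ for bounds in probability. By Cauchy--Schwarz, the coordinates of the group average of any state $z$ are $O_P(1)\|z\|_*/\sqrt N$. Put $F_n=\phi\eta(\phi\eta I+U_n')^{-1}$.

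\emph{Columns for $q'$.} Here $\|z^1\|_*=O_P(\sqrt N)$, so \eqref{eq:stab} with $\hat z=0$ suffices.

\emph{Columns for $q$.} Take $\hat\Theta=0$, $\hat\gamma=0$, and $\hat g_n^{x,k}=|s_n|F_n^{k-1}q$. The initial error in \eqref{eq:stab} comes from the reset and is $O(\sqrt N)$. By \eqref{eq:coords}, the defects are
\[
a_n^k=\big(-s_nB\hat g_n^{x,k+1}/\eta,\ S'^{-1}\hat G^{x,k}\big),\qquad b^k=\big(0,\ S'^{-1}\hat G^{x,k+1}\big).
\]
The $k$-th summand in \eqref{eq:stab} thus has mean at most $C(N\,\E\|F_1\|^{2k-2})^{1/2}$. The bound $\Pr(u\le x)\le Cx$ gives $\E\|F_1\|^{2l}\le C\phi/l$ for $l\ge1$. Since $\sum_{l\le T}\sqrt{\phi/l}\le2$, the error is $O_P(\sqrt N)$. The group average of $\hat z^T$ has bounded coordinates, as required.

\emph{Columns for $(X,y)$.} Start from $\Theta=(0,X_0)$, $\gamma_n=s_ny_0$, and $x_n=X_0$. This state has $(q,q')=O(\phi)$, which is negligible by the two previous cases. Let $X(t)$ solve \eqref{eq:mf}, and let $y_n(t)$ be the solution $y$ for $U=U_n$. Since $D$ is positive and diagonal, $y_n$ is bounded independently of $U_n$.

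Fix a large $\Xi$. Call a worker \emph{regular} if all its gains lie in $[1/\Xi,\Xi]$, and put $\delta^2=\E[1+\|U_1\|;\ \text{worker 1 is not regular}]$. Let $\ell(t)$ be the average of $s_n(y_n(t)-y_0)$ over the regular workers. For these workers, $y_n$ and $\dot y_n$ are uniformly Lipschitz in $t$, so the law of large numbers holds uniformly in $t$. As $\sum_ns_n=0$, both $\ell$ and $\dot\ell$ are uniformly $o_P(1)$.

With $t_k=(k-1)\phi$, define $\hat P^k=0$, $\hat X^k=X(t_k)$, $\hat x_n^1=X_0$, and
\[
\hat x_n^{k+1}=F_n\hat x_n^k+(I-F_n)\hat X^{k+1},\qquad
\hat\gamma_n^k=\begin{cases}s_ny_n(t_k)-\ell(t_k),&n\text{ regular},\\ s_ny_0,&\text{otherwise.}\end{cases}
\]
Then $\sum_n\hat\gamma_n^k=0$ and $\hat z^1=z^0$, and the reset only moves $X$ by $O(\phi)$. All $\hat x_n^k$ and $\hat\gamma_n^k$ are bounded independently of $\Xi$. Regular workers have $\hat x_n^k=\hat X^k+O_\Xi(\phi)$. We now check the defects, uniformly in $k$.
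\begin{itemize}
\item The first half of $b^k$ is zero. Its second half is
\[
\phi\Big[\dot X(t_k)+S'^{-1}\sum_n(s_nB\hat\gamma_n^{k+1}+\eta\hat x_n^{k+1})\Big]+O(\phi^2).
\]
By \eqref{eq:mf} and the law of large numbers, this is $\phi[O(\delta^2)+o_P(1)]$.
\item The second half of $a_n^k$ is $\phi s_nU_n'^{-1}B\Delta\hat\gamma_n+(\Delta\hat X+S'^{-1}\hat G^{x,k})$. The first term is $O_\Xi(\phi^2)$ for regular workers and zero for the others. The second is bounded like $b^k$.
\item The first half of $a_n^k$ is $U_n^{-1}\Delta\hat\gamma_n+\phi(D\hat\gamma_n^{k+1}-s_nB\hat x_n^{k+1})$. For regular workers, \eqref{eq:mf} reduces it to $-\phi(U_n^{-1}\dot\ell+D\ell)+O_\Xi(\phi^2)$. For the others it is $O(\phi)$, independently of $\Xi$.
\end{itemize}
Thus \eqref{eq:stab} gives $\|\hat z^T-z^T\|_*/\sqrt N\le C\delta+o_P(1)$. The group average of $\hat z^T$ has coordinates $(X(1),\E y(1),0,0)+O(\delta^2)+o_P(1)$. Since $\delta\to0$ as $\Xi\to\infty$, the claim follows. \qed

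\subsection{Proof of Theorem \ref{thm:rayleigh}}\label{app:rayleigh}
Step 1 above covers all but finitely many $T$ in dimension two, so we may fix $T\ge3$. We use the losses \eqref{eq:two} and the notation of that step. It suffices to find $\phi,\eta>0$ with $\Gamma>1$. We first set $\eta=0$ in \eqref{eq:twostep} and expand in $\phi$.

\emph{Expansion of one block.} Put
\[
\gamma=\gamma_1,\quad \pi=\frac P\phi,\quad y=\frac H\phi,\quad \psi=\frac yU,\quad a=\phi\alpha,\quad b=\phi u_1,\quad \delta=\frac{\phi^2u_1}{u_1'+\phi^2u_1}.
\]
Eliminate $x_1^+$ from \eqref{eq:twostep}. With $\bar X=X-a\gamma$, an ordinary iteration becomes
\begin{align*}
\gamma^+&=\gamma+b(1-\delta)(\pi-\psi+\bar X),& X^+&=X-a\gamma^+,\\
\psi^+&=\pi+\xi\bar X-\delta\xi(\pi-\psi+\bar X),& \pi^+&=\pi-\psi^+ .
\end{align*}
The reset keeps $\gamma$ and $\psi$ and applies the two updates on the right. So the block map on $(X,\gamma,\pi,\psi)$ is polynomial in $a,b,\xi,\delta$. Let $M_0$ be the same map in the channel-independent coordinates $(X,\gamma,\pi,y)$. This change multiplies one row by $U$ and one column by $1/U$.

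Work on $\mathcal A=\{a\le1\}$. For $N\ge3$, $\E\alpha^{5/2}<\infty$, and $\alpha$ is independent of $(u_1,U)$. Even with a factor $U^{\pm1}$, a monomial of degree $k$ in $(a,b)$ is therefore $O(\phi^{\min\{k,5/2\}})$ in $L^1$. Since $\delta\le(\phi^2u_1/u_1')^{3/4}$, a monomial containing $\delta$ is $O(\phi^{3/2})$. In the rows for $X$ and $\gamma$, such a monomial also contains $b$, and is $O(\phi^{5/2})$. Hence we may set $\delta=0$, keeping degrees up to two in these two rows and up to one in the other rows. Removing $\one_{\mathcal A}$ from the retained terms costs $O(\phi^{5/2})$.

For $\delta=0$, let $\lambda=\gamma-b\psi$ and $Z=X-ab\pi$. Every iteration gives $Z^+=Z-a\lambda^+$. The reset preserves $\lambda$, and an ordinary iteration gives $\lambda^+=\lambda+\phi\beta\bar X$ and $\pi^+=-\xi\bar X$. To first order, $\bar X^k=X^0-(k+1)a\gamma^0$. Since $T\ge3$, the last two iterations are ordinary. So $\psi^T=\xi(\bar X^{T-1}-\bar X^{T-2})$, which is $-\xi a\gamma^0$ to first order. Summing the increments of $Z$ and $\lambda$, we obtain the rows of $M_0\one_{\mathcal A}$:
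\begin{align*}
X^T&=X-\phi T\alpha\gamma-\phi^2\alpha\Big[\Big(\tbinom T2\beta+u_1\xi\Big)X+u_1\pi-T\xi y\Big]+o(\phi^2),\\
\gamma^T&=\gamma+\phi(T-1)\beta X-\phi\xi y-\phi^2\alpha\Big[\Big(\tbinom{T+1}2-1\Big)\beta+u_1\xi\Big]\gamma+o(\phi^2),\\
\pi^T&=-\xi X+o(1),\qquad y^T=-\phi\alpha u_1\gamma+o(\phi).
\end{align*}
The remainders are linear in the initial state, with coefficients of the stated size in $L^1$.

\emph{Energy balance.} Let $\mathcal G$ be a finite $\sigma$-field, and let a tilde denote conditional expectation given $\mathcal G$. Iterate independent copies of $\E[M_0\one_{\mathcal A}\mid\mathcal G]$ from $(1,0,0,0)$. The remainders are now uniform. Let $\zeta_j=(X_j,\gamma_j)$. By induction, the whole state has norm at most $3\|\zeta_j\|$ for small $\phi$. For $j\ge1$,
\[
\pi_j=-\tilde\xi_{j-1}X_j+o(1)\|\zeta_j\|,\qquad y_j=-\phi\,\widetilde{(\alpha u_1)}_{j-1}\gamma_j+o(\phi)\|\zeta_j\|,
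\]
where the index $j-1$ refers to the previous block. Substituting these into the first two rows puts us in the setting of Lemma~\ref{lem:osc}. There $\epsilon=\phi$, $a_j=T\tilde\alpha_j$, $b_j=(T-1)\tilde\beta_j$, and
\[
\E\tr\mathsf D_j=-\E\alpha\,\big[(T^2-1)\E\beta+2\Cov(u_1,\xi)\big].
\]

For Rayleigh fading, $U$ and $1/\alpha$ are Gamma$(N)$, $\xi$ is Beta$(1,N-1)$, and the three are independent. Hence $\E\beta=(N-1)/(N+1)$ and $\Cov(u_1,\xi)=\E\beta/N$. This gives
\[
\Phi=\E\alpha\,\E\beta\,\Big[(T-1)\Big(\frac{TV}2-1\Big)-\frac2N\Big].
\]
As $\mathcal G$ is refined, $V$ approaches
\[
V_N=\frac{\Var\alpha}{(\E\alpha)^2}+\frac{\Var\beta}{(\E\beta)^2}=\frac1{N-2}+\frac{2N(N+1)^2}{(N-1)(N+2)(N+3)}-1 .
\]
To get $\Phi>0$ for every $T\ge3$, it suffices that $3V_N-2>2/N$. Since $3/(N-2)>3/N$, this follows from
\[
\frac{6N(N+1)^2}{(N-1)(N+2)(N+3)}\ge5-\frac1N,\quad\text{that is,}\quad N^4-7N^3+5N^2+31N-6\ge0 .
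\]
The polynomial equals $24,6,24,144$ at $N=3,4,5,6$, and it is clearly positive for $N\ge7$. So we can fix $\mathcal G$, and then $\phi$, with $\varrho(\E[M_0\one_{\mathcal A}\mid\mathcal G])>1$.

\emph{Return to $\eta>0$.} By continuity and Jensen's inequality, $\varrho(M_0\one_{\mathcal A'})>1$ for a large compact set $\mathcal A'\subset\mathcal A$ of positive gains. The matrix $M_0$ is a quotient of the full block matrix at $\eta=0$. The full matrix is continuous in $\eta$, uniformly on $\mathcal A'$. Hence \eqref{eq:jensen} gives $\Gamma>1$ for some $\eta>0$. These losses are allowed when $\tau\ge4/\eta$, which completes the proof. \qed

\end{document}
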